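# Unbounded Inertia in a Hybrid Algorithm for Bregman Weak Relatively Nonexpansive Mappings and the Smoothness of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which real inertial parameters $\alpha_n\neq-1$ make the hybrid algorithm of Ekuma-Okereke, Okoro and Abhulimen converge strongly to the Bregman-nearest common fixed point, for every finite or countable family of Bregman weak relatively nonexpansive mappings with a common fixed point. The space $X$ is reflexive, the weights are fixed and positive, and the Legendre function $h$ satisfies the hypotheses of their theorem. For each such pair $(X,h)$ we replace their condition $\alpha_n\in(0,1)$ by a necessary and sufficient one. If $\dim X\ge2$, this condition forces $\sum(1+|\alpha_n|)^{-2}=\infty$, whatever $h$ is. For $1<p\le2$, such a space carries a function $h$ for which $\sum(1+|\alpha_n|)^{-p/(p-1)}=\infty$ is sufficient if and only if it has an equivalent $p$-uniformly smooth norm. In $L^p$ spaces of dimension at least two, $1<p<\infty$, with $h=\|\cdot\|^p/p$ or $h=\|\cdot\|^2/2$, the exact condition is $\sum(1+|\alpha_n|)^{-\max\{2,\,p/(p-1)\}}=\infty$.

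2020 *Mathematics Subject Classification.* 47H10, 47J25, 46B03.

*Keywords and phrases.* Bregman weak relatively nonexpansive mapping; unbounded inertial parameter; strong convergence; uniformly smooth renorming.

## 1. Introduction

Throughout, $X\ne\{0\}$ is a real reflexive Banach space with dual $X^*$. A differentiable convex function $h:X\to\mathbb R$, with conjugate $h^*$, induces the Bregman distance

$$d_h(u,w)=h(u)-h(w)-\langle\nabla h(w),u-w\rangle=h(u)-\langle\nabla h(w),u\rangle+h^*(\nabla h(w)).\tag{1}$$

It satisfies the three-point identity

$$d_h(u,w)=d_h(u,y)+d_h(y,w)+\langle\nabla h(y)-\nabla h(w),u-y\rangle.\tag{2}$$

The Bregman projection $P^h_K(w)$ is the minimizer of $d_h(\cdot,w)$ over a nonempty closed convex set $K$.

**Definition 1.1.** We call $h$ *admissible* if it is a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded subsets of $X$.

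Here strong coercivity means $h(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Total convexity on bounded sets means $\inf\{d_h(u,w):\|w\|\le r,\ \|u-w\|=t\}>0$ for all $r,t>0$.

**Definition 1.2.** Let $G:X\to X$ have a fixed point, and let $d_h(\omega,Gu)\le d_h(\omega,u)$ for all $\omega\in Fix(G)$ and $u\in X$.

(a) $G$ is *Bregman weak relatively nonexpansive* if $u_n\to u$ and $u_n-Gu_n\to0$ imply $Gu=u$.

(b) $G$ is *Bregman relatively nonexpansive* if the same implication holds when $u_n$ converges to $u$ only weakly.

Takahashi, Takeuchi and Kubota [16] approximated fixed points by projecting the initial point onto a shrinking sequence of convex sets. Their method was extended to relatively nonexpansive mappings in Banach spaces by Kimura and Takahashi [11]. Bregman versions were given by Naraghirad and Yao [13] and by Bauschke, Chen and Wang [3]. Chidume, Ikechukwu and Adamu [6] added an inertial step with parameters in $(0,1)$.

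Ekuma-Okereke, Okoro and Abhulimen [8] placed the inertial step in the dual space. Let $I=\{1,\dots,N\}$ or $I=\{1,2,\dots\}$. Fix positive weights with $b_0+\sum_{i\in I}b_i=1$, and put $\lambda=1-b_0$. Their algorithm is

$$\begin{cases}x_0,x_1\in X,\quad K_1=X,\\ z_n=\nabla h^*\big(\nabla h(x_n)+\alpha_n(\nabla h(x_n)-\nabla h(x_{n-1}))\big),\\ y_n=\nabla h^*\big(b_0\nabla h(x_n)+\sum_{i\in I}b_i\nabla h(G_iz_n)\big),\\ K_{n+1}=\{u\in K_n:d_h(u,y_n)\le b_0d_h(u,x_n)+\lambda d_h(u,z_n)\},\\ x_{n+1}=P^h_{K_{n+1}}(x_0),\quad n\ge1.\end{cases}\tag{3}$$

**Theorem 1.3** ([8], Theorem 3.1). *Suppose that $h$ is admissible, $I$ is finite, the $G_i$ are Bregman weak relatively nonexpansive, and $\Omega=\bigcap_iFix(G_i)\ne\emptyset$. If $\alpha_n\in(0,1)$ for all $n$, then $x_n$, $y_n$ and $z_n$ tend to $P^h_\Omega(x_0)$ in norm.*

By (2), the second algorithm of [8], numbered (52) there, generates the same sets $K_n$. Our results therefore apply to it as well. More recently, Uba [17, Theorem 4.4] proved strong convergence of a related Bregman scheme, with extrapolation in $X$, for countably many mappings and any bounded real inertial sequence.

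**Remark.**

(1) In [6, 8, 17] the parameters are bounded. The inertial term then tends to zero as soon as the iterates converge.

(2) These results give sufficient conditions only. They do not show how much inertia a given function $h$ tolerates, or how much can be gained by choosing $h$ well on a given space.

Our aim is to answer both questions in (2). We use the following terms.

**Definition 1.4.** An *inertial sequence* is a sequence $(\alpha_n)$ in $\mathbb R\setminus\{-1\}$. We always write

$$\sigma_n=\frac1{1+|\alpha_n|}.$$

The sequence is *safe* for $(X,h)$ if (3) gives $x_n\to P_\Omega^h(x_0)$ for all $x_0,x_1\in X$ and all families $(G_i)_{i\in I}$ of Bregman weak relatively nonexpansive mappings with $\Omega\neq\emptyset$.

**Definition 1.5.** An *$h$-chain* is a bounded sequence $(u_n)_{n\ge0}$ in $X$ such that

$$\langle\nabla h(u_n)-\nabla h(u_0),u_m-u_n\rangle\ge0\qquad(m\ge n\ge1).$$

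Theorem 3.1 characterizes the safe sequences for every admissible $h$ by a condition on $h$-chains that involves neither the mappings nor the weights. Theorem 3.3 turns this into series tests. In particular, $\sum\sigma_n^2=\infty$ is necessary for every admissible $h$ when $\dim X\ge2$. Theorem 3.4 shows that the series tests achievable on such a space are determined exactly by its uniformly smooth renormings. Section 4 gives examples.

## 2. Preliminaries

The first two lemmas collect known facts. For a function $f$ we write

$$\Delta^2f(u;v)=f(u+v)+f(u-v)-2f(u).$$

**Lemma 2.1** (see [2, 5, 13, 15, 19]). *Let $h$ be admissible.*

(a) *$h^*$ is finite and strongly coercive, and $h,h^*$ are Lipschitz on bounded sets. The gradients $\nabla h,\nabla h^*$ are mutually inverse, and they are bounded and uniformly continuous on bounded sets.*

(b) *The sublevel sets of $d_h(\cdot,w)$ and $d_h(u,\cdot)$ are bounded. For bounded sequences, $d_h(u_n,w_n)\to0$ if and only if $\|u_n-w_n\|\to0$.*

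(c) *If $K$ is nonempty, closed and convex, then $P^h_K(w)$ exists. It is the unique $y\in K$ with $\langle\nabla h(y)-\nabla h(w),u-y\rangle\ge0$ for all $u\in K$.*

(d) *The fixed point set of a Bregman weak relatively nonexpansive mapping is closed and convex.*

A norm is *$p$-uniformly smooth* if its modulus of smoothness is $O(t^p)$.

**Lemma 2.2.** *Let $1<p\le2$ and $q=p/(p-1)$.*

(a) [1, 14] *A norm is $p$-uniformly smooth if and only if, for some $C$, $\|u+v\|^p+\|u-v\|^p\le2\|u\|^p+C\|v\|^p$ for all $u,v$.*

(b) [12] *A norm is $p$-uniformly smooth if and only if the modulus of convexity of its dual norm is at least $ct^q$ for some $c>0$.*

(c) [9, 19] *A uniformly smooth space has an equivalent uniformly convex norm. The $p$-th power $g$ of such a norm satisfies $\inf\{\Delta^2g(u;v):\|u\pm v\|\le r,\ \|v\|\ge t\}>0$ for all $r,t>0$.*

In the rest of this section $h$ is admissible. The next lemma is the usual argument for shrinking projections; compare [3, Proposition 3.3].

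**Lemma 2.3.** *Every $h$-chain converges strongly and satisfies $\sum_nd_h(u_{n+1},u_n)<\infty$.*

*Proof.* By (2), $d_h(u_m,u_n)\le d_h(u_m,u_0)-d_h(u_n,u_0)$ for $m\ge n$. So the bounded sequence $d_h(u_n,u_0)$ is nondecreasing, and the series converges. By Lemma 2.1(b), $(u_n)$ is Cauchy. □

**Lemma 2.4.** *For every $h$-chain $(u_n)$ there is a bounded continuous curve $w:[1,\infty)\to X$ with $w(k)=u_k$ for $k\ge1$ and*

$$\langle\nabla h(w(s))-\nabla h(u_0),w(t)-w(s)\rangle\ge0\qquad(s\le t).\tag{4}$$

*Proof.* Put $\nu_k=\nabla h(u_k)-\nabla h(u_0)$ and $H_k=\{u:\langle\nu_k,u-u_k\rangle\ge0\}$. By monotonicity of $\nabla h$,

$$\beta_k:=\langle\nu_{k+1},u_{k+1}-u_k\rangle\ge\langle\nu_k,u_{k+1}-u_k\rangle\ge0.$$

Let $C_1=H_1$, and for $k<t\le k+1$ let

$$C_t=H_1\cap\dots\cap H_k\cap\{u:\langle\nu_{k+1},u-u_{k+1}\rangle\ge-(k+1-t)\beta_k\}.\tag{5}$$

These sets decrease with $t$ and contain $\lim u_n$. Define $w(t)=P^h_{C_t}(u_0)$ and $V(t)=d_h(w(t),u_0)$. By Lemma 2.1, $w$ is bounded, $w(k)=u_k$, and (4) holds. Hence $d_h(w(t),w(s))\le V(t)-V(s)$ for $s\le t$, and it suffices to prove that $V$ is continuous on each $[k,k+1]$.

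At $t=k$, the right side of (5) is a subset of $C_k$ containing $u_k$. Thus on $[k,k+1]$ the function $V$ is the optimal value of a convex problem whose constraints are jointly convex in $(u,t)$. So $V$ is convex there. Being also nondecreasing, it is continuous on $[k,k+1)$. Finally, (2) gives

$$V(t)\ge V(k+1)+\langle\nu_{k+1},w(t)-u_{k+1}\rangle\ge V(k+1)-(k+1-t)\beta_k,$$

which proves left continuity at $k+1$. □

We now describe a way of constructing chains when $\dim X\ge2$. Fix $e\in X^*$ and $a\in X$ with $\|e\|=\|a\|=\langle e,a\rangle=1$, and let $Y=\{\eta\in X^*:\langle\eta,a\rangle=0\}$. Put $u_0=\nabla h^*(0)$. For $1\le t\le2$ and $\eta\in Y$ define

$$B_t=\{u:d_h(u,u_0)\le t\},\qquad k_t(\eta)=\max_{u\in B_t}\langle e+\eta,u-u_0\rangle,\qquad R=\sup_{u\in B_2}\|u-u_0\|.$$

Each $k_t$ is convex and $R$-Lipschitz. Convexity of $h$ gives $k_s\le k_t\le(t/s)k_s$ for $s\le t$, so $k_t(\eta)$ is jointly continuous in $(t,\eta)$.

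**Lemma 2.5.** *There is $\kappa>0$ with the following property. Suppose that $1\le t_1\le t_2\le\dots\le2$, that $\theta_n\in Y$ with $\|\theta_n\|\le1$, and that*

$$\Delta^2k_{t_m}(\theta_m;\theta_n-\theta_m)\le\kappa(t_m-t_n)\qquad(n<m).\tag{6}$$

*Then there is an $h$-chain with $\|\nabla h(u_n)-\nabla h(u_{n-1})\|\ge\kappa\|\theta_n-\theta_{n-1}\|$ for all $n\ge2$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $h$ on the closed $1$-neighbourhood of $B_2$, and put $\kappa=\min\{1/L,1/(6R)\}$. For $s\le t$, the set $B_t$ contains the $(t-s)/L$-neighbourhood of $B_s$. Since $\|e+\eta\|\ge1$, it follows that $k_t(\eta)-k_s(\eta)\ge\kappa(t-s)$.

Let $u_n\in B_{t_n}$ attain the maximum defining $k_{t_n}(\theta_n)$. By the Lagrange multiplier rule, $d_h(u_n,u_0)=t_n$ and $\nabla h(u_n)=\mu_n(e+\theta_n)$ with $\mu_n>0$. For $n<m$, (6) gives

$$\begin{aligned}\langle e+\theta_n,u_m-u_0\rangle&\ge2k_{t_m}(\theta_m)-k_{t_m}(2\theta_m-\theta_n)\\&=k_{t_m}(\theta_n)-\Delta^2k_{t_m}(\theta_m;\theta_n-\theta_m)\\&\ge k_{t_n}(\theta_n)=\langle e+\theta_n,u_n-u_0\rangle.\end{aligned}$$

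As $\nabla h(u_0)=0$, the sequence $(u_n)$ is an $h$-chain.

Next, $1\le t_n\le\langle\nabla h(u_n),u_n-u_0\rangle\le2R\mu_n$. Let $D=\|\nabla h(u_n)-\nabla h(u_{n-1})\|$. Evaluation at $a$ gives $|\mu_n-\mu_{n-1}|\le D$. Therefore

$$\frac{\|\theta_n-\theta_{n-1}\|}{2R}\le\mu_n\|\theta_n-\theta_{n-1}\|\le D+2|\mu_n-\mu_{n-1}|\le3D.\qquad\square$$

We shall choose the levels $t_n$ by the following observation, in which $|A|$ is Lebesgue measure.

(Q) *If $A\subset\mathbb R$ is compact and $(\ell_n)$ is a finite or infinite list of positive numbers with $\sum\ell_n<|A|$, then there are $t_n\in A$ with $t_{n+1}-t_n\ge\ell_n$.*

Indeed, take $t_1=\min A$ and $t_{n+1}=\min(A\cap[t_n+\ell_n,\infty))$. The last set is nonempty, because the intervals $[t_k,t_k+\ell_k)$, $k\le n$, cannot cover $A$.

**Lemma 2.6.** *Put $\varepsilon_j=2^{-j}\min\{1,\kappa/(16R)\}$. There are convex $R$-Lipschitz functions $\Phi_j:Y\to\mathbb R$, $j\ge1$, with the following property. Suppose that $\eta_j,v_j\in Y$ and positive integers $N_j$ satisfy*

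$$\|\eta_j\pm2v_j\|\le\varepsilon_j,\qquad N_j\,\Delta^2\Phi_j(\eta_j;2v_j)\le2R\varepsilon_j.\tag{7}$$

*Split the positive integers into consecutive blocks of lengths $N_1,N_2,\dots$. Then there is an $h$-chain with $\|\nabla h(u_n)-\nabla h(u_{n-1})\|\ge\kappa\|v_j\|/2$ whenever $n\ge2$ lies in block $j$.*

*Proof.* Let $T_j$ be the closed interval with left endpoint $2-2^{1-j}$ and length $2^{-j-1}$. The gap between $T_j$ and $T_{j+1}$ is also $2^{-j-1}$. Define

$$\Phi_j(\eta)=\frac1{|T_j|}\int_{T_j}k_t(\eta)\,dt.$$

By (7) and Markov's inequality, the compact set

$$A_j=\{t\in T_j:\Delta^2k_t(\eta_j;2v_j)\le4R\varepsilon_j/N_j\}$$

has measure at least $2^{-j-2}$. By (Q), it contains $N_j$ points with mutual distances at least $2^{-j-2}/N_j$. Use them, in increasing order, as the levels $t_n$ of block $j$.

Within block $j$, let $\theta_n$ alternate between $\eta_j$ and $\eta_j+v_j$. For $j\geq2$, begin with whichever of the two is farther from the last term of the preceding block. Then $\|\theta_n\|\le\varepsilon_j$ and $\|\theta_n-\theta_{n-1}\|\ge\|v_j\|/2$.

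It remains to check (6) for $n$ in block $j$ and $m>n$. If $m$ lies in a later block, the left side of (6) is at most

$$2R\|\theta_n-\theta_m\|\le4R\varepsilon_j\le\kappa2^{-j-2}\le\kappa(t_m-t_n).$$

If $m$ lies in block $j$, use the identity

$$\Delta^2f(\eta;2v)=\Delta^2f(\eta+v;v)+2\Delta^2f(\eta;v)+\Delta^2f(\eta-v;v),$$

whose terms are nonnegative for convex $f$. It bounds the left side of (6) by

$$4R\varepsilon_j/N_j\le\kappa2^{-j-2}/N_j\le\kappa(t_m-t_n).$$

Lemma 2.5 now applies. □

## 3. Main Results

**Theorem 3.1.** *Let $h$ be admissible on the reflexive space $X$. An inertial sequence $(\alpha_n)$ is safe if and only if*

$$\liminf_{n\to\infty}|\alpha_n|\,\|\nabla h(u_n)-\nabla h(u_{n-1})\|=0\quad\text{for every $h$-chain }(u_n).\tag{8}$$

*If (8) fails, there are a continuous Bregman relatively nonexpansive mapping $G$ with exactly one fixed point, and initial points $x_0,x_1$, such that (3) with all $G_i=G$ converges to a point not fixed by $G$. The sufficiency of (8) also holds when the value $\alpha_n=-1$ is allowed.*

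*Proof.* Steps 1 and 2 prove sufficiency, and Steps 3 to 5 prove necessity.

**Step 1.** *The scheme is well defined and $(x_n)$ converges.*

Let $\omega\in\Omega$. For fixed $n$, the points $G_iz_n$ lie in a sublevel set of $d_h(\omega,\cdot)$. Hence they are bounded, and the series in (3) converges absolutely. By (1), the inequality defining $K_{n+1}$ is affine in $u$, so each $K_n$ is closed and convex. Convexity of $h^*$ gives

$$d_h(\omega,y_n)\le b_0d_h(\omega,x_n)+\sum_ib_id_h(\omega,G_iz_n)\le b_0d_h(\omega,x_n)+\lambda d_h(\omega,z_n).$$

By induction, $\Omega\subset K_n$ for all $n$. Consequently $d_h(x_n,x_0)\le d_h(\omega,x_0)$ for $n\ge2$.

By Lemma 2.1, the sequence $x_0,x_0,x_2,x_3,\dots$ is an $h$-chain. Thus $x_n\to\bar x\in\bigcap_nK_n$, and $d_h(\bar x,x_0)\le d_h(\omega,x_0)$ for all $\omega\in\Omega$. It remains to show that $\bar x\in\Omega$.

**Step 2.** *Condition (8) implies $\bar x\in\Omega$.*

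As in [11], it is enough to work along a subsequence. By (8), there is a subsequence along which $z_n\to\bar x$. Since $\bar x\in K_{n+1}$, along it we also have $d_h(\bar x,y_n)\to0$, and hence $y_n\to\bar x$.

Write (2) with $u=\omega$ and $y=y_n$, and average over $w=x_n$ and $w=G_iz_n$ with weights $b_0$ and $b_i$. The gradient terms cancel, leaving

$$b_0d_h(\omega,x_n)+\sum_ib_id_h(\omega,G_iz_n)=d_h(\omega,y_n)+b_0d_h(y_n,x_n)+\sum_ib_id_h(y_n,G_iz_n).$$

Therefore

$$\sum_ib_id_h(y_n,G_iz_n)\le b_0d_h(\omega,x_n)+\lambda d_h(\omega,z_n)-d_h(\omega,y_n).\tag{9}$$

The right side tends to zero along the subsequence. For each $i$ we get $G_iz_n\to\bar x$, and so $z_n-G_iz_n\to0$, along it. By Definition 1.2(a), $G_i\bar x=\bar x$. Hence $\bar x=P_\Omega^h(x_0)$.

**Step 3.** *If (8) fails, there is a chain whose inertial terms are eventually bounded above and away from zero.*

Choose an $h$-chain $(u_n)$ violating (8). Since it converges, $|\alpha_n|\to\infty$. So there are $c>0$ and $m\ge2$ such that

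$$|\alpha_n|\ge2,\qquad|\alpha_n|\,\|\nabla h(u_n)-\nabla h(u_{n-1})\|\ge4c\qquad(n\ge m).\tag{10}$$

Let $w$ be the curve of Lemma 2.4. We shall choose $t_1<t_2<\cdots$ and set

$$x_0=u_0,\qquad x_n=w(t_n),\qquad\xi_n=\nabla h(x_n),\qquad\zeta_n=\xi_{n-1}+(1+\alpha_n)(\xi_n-\xi_{n-1}).$$

By (4), $(x_n)$ is an $h$-chain. We arrange that $x_n\ne x_{n-1}$ for $n\ge2$, that the $\zeta_n$ are distinct, and that

$$c\le\|\zeta_n-\xi_n\|\le2c,\qquad\|\zeta_n-\zeta_k\|\ge c2^{-k-3}\qquad(n>m,\ 1\le k<n).\tag{11}$$

Take $t_1=m-1$, so that $x_1\ne u_m$. Let $2\le n\le m$, and suppose that $t_{n-1}<m$ and $x_{n-1}\ne u_m$. Then $w$ takes infinitely many values on $(t_{n-1},m)$. Since $\alpha_n\ne-1$, different values of $x_n$ give different values of $\zeta_n$. We can therefore choose $t_n$ in this interval with $x_n\notin\{x_{n-1},u_m\}$ and $\zeta_n\notin\{\zeta_1,\dots,\zeta_{n-1}\}$.

Now let $n>m$, and suppose that $t_{n-1}\le n-1$. By (10), one of $\nabla h(w(n-1))$ and $\nabla h(w(n))$ is at distance at least $2c/|\alpha_n|$ from $\xi_{n-1}$. Hence, as $t_n$ ranges over $(t_{n-1},n]$, the number

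$$r=|\alpha_n|\,\|\xi_n-\xi_{n-1}\|=\|\zeta_n-\xi_n\|$$

takes every value in $[c,2c]$. We have $\|\zeta_n-\xi_{n-1}\|=r|1+\alpha_n|/|\alpha_n|$, and $|1+\alpha_n|/|\alpha_n|\ge1/2$. So the inequality $\|\zeta_n-\zeta_k\|<c2^{-k-3}$ confines $r$ to an interval of length at most $c2^{-k-1}$. These intervals have total length at most $c/2$ and cannot cover $[c,2c]$. Thus some $t_n\le n$ satisfies (11).

**Step 4.** *We choose values of $G$ that make (3) follow this chain.*

Let $\bar x=\lim x_n$, $\nu_n=\xi_n-\xi_0$ and $z_n=\nabla h^*(\zeta_n)$. The chain property gives, for $n\ge2$,

$$\langle\nu_n,\bar x-x_0\rangle\ge\langle\nu_n,x_n-x_0\rangle\ge d_h(x_n,x_0)\ge d_h(x_2,x_1)>0.\tag{12}$$

For $n\geq1$ and $\rho\ge0$ consider the convex function

$$\varphi_n(\rho)=h^*(b_0\xi_n+\lambda\zeta_n+\lambda\rho\nu_{n+1})-b_0h^*(\xi_n)-\lambda h^*(\zeta_n)-\lambda\rho\langle\nu_{n+1},x_{n+1}\rangle.$$

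All the sequences here are bounded, and $\|\nu_{n+1}\|$ is bounded away from zero by (12). Strong coercivity of $h^*$ shows that $\varphi_n(\rho)\to\infty$ as $\rho\to\infty$, uniformly in $n$.

With $s_n=\nabla h^*(b_0\xi_n+\lambda\zeta_n)$, formula (1) gives

$$\varphi_n(0)=-b_0d_h(s_n,x_n)-\lambda d_h(s_n,z_n).$$

This is negative when $\zeta_n\ne\xi_n$. By (11) and Lemma 2.1, moreover, $\limsup\varphi_n(0)<0$. If $\zeta_n=\xi_n$, then $\varphi_n(0)=0$ and

$$\varphi_n'(0)=-\lambda\langle\nu_{n+1},x_{n+1}-x_n\rangle\le-\lambda\langle\xi_{n+1}-\xi_n,x_{n+1}-x_n\rangle<0.$$

So each $\varphi_n$ has a unique positive zero $\rho_n$, and $\sup\rho_n<\infty$. The $\varphi_n$ have a common Lipschitz constant on $[0,1]$, so also $\inf\rho_n>0$.

Put $\gamma_n=\zeta_n+\rho_n\nu_{n+1}$. If $\nabla h(G_iz_n)=\gamma_n$ for all $i$, then by (1) the point $y_n$ in (3) satisfies

$$d_h(u,y_n)-b_0d_h(u,x_n)-\lambda d_h(u,z_n)=-\lambda\rho_n\langle\nu_{n+1},u-x_{n+1}\rangle.\tag{13}$$

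Finally, let $\omega=M(\bar x-x_0)$, and define the convex continuous function $F(\zeta)=d_h(\omega,\nabla h^*(\zeta))$ on $X^*$. Then

$$F(\gamma_n)-F(\zeta_n)=h^*(\gamma_n)-h^*(\zeta_n)-M\rho_n\langle\nu_{n+1},\bar x-x_0\rangle.$$

By (12), we can fix $M$ so large that $\omega\ne\bar x$ and $F(\gamma_n)\le F(\zeta_n)-2$ for all $n$.

**Step 5.** *These values extend to a mapping with the stated properties.*

Let $Z$ be the closure of $\{\zeta_n:n\ge1\}$. By (11), every $\zeta_k$ is isolated in $Z$. Suppose that a subsequence $\zeta_{n_j}$ converges to $\zeta$. Then $\varphi_{n_j}$ converges, uniformly on bounded intervals, to a convex function that depends only on $\zeta$ and is negative at $0$. That function has at most one positive zero. Hence $\rho_{n_j}$, and with it $\gamma_{n_j}$, converges to a limit depending only on $\zeta$.

It follows that $\zeta_n\mapsto\gamma_n$ extends to a continuous map $\Gamma:Z\to X^*$, and $F(\Gamma\zeta)\le F(\zeta)-2$ on $Z$. By Dugundji's theorem [7], a continuous map from a closed subset of a metric space into a normed space extends continuously to the whole space. Extend $\Gamma$ to $X^*$ in this way.

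The open set $O=\{\zeta:F(\Gamma\zeta)<F(\zeta)-1\}$ contains $Z$. Take a continuous $\chi:X^*\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $O$, and define

$$Gu=\nabla h^*\big(\chi(\zeta)\Gamma\zeta+(1-\chi(\zeta))\nabla h(\omega)\big),\qquad\zeta=\nabla h(u).$$

The mapping $G$ is continuous. Since $F$ is convex and vanishes at $\nabla h(\omega)$,

$$d_h(\omega,Gu)\le\max\{d_h(\omega,u)-1,\,0\}\qquad(u\in X).$$

Thus $Fix(G)=\{\omega\}$. If $(v_k)$ is bounded and $v_k-Gv_k\to0$, then uniform continuity of $d_h(\omega,\cdot)$ on bounded sets gives

$$\min\{1,d_h(\omega,v_k)\}\le d_h(\omega,v_k)-d_h(\omega,Gv_k)\to0.$$

So $v_k\to\omega$, and $G$ is Bregman relatively nonexpansive.

Run (3) from $x_0,x_1$ with all $G_i=G$. By (13), Lemma 2.1(c) and induction,

$$K_{n+1}=\bigcap_{k=2}^{n+1}\{u:\langle\nu_k,u-x_k\rangle\ge0\},$$

and the iterates are the points $x_n$ of Step 3. They converge to $\bar x\ne\omega$. □

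**Corollary 3.2.** *Let $h$ be admissible, and let $(G_i)_{i\in I}$ be a finite or countable family of Bregman weak relatively nonexpansive mappings with $\Omega\ne\emptyset$. If the real numbers $\alpha_n$ satisfy $\liminf|\alpha_n|<\infty$, then $x_n\to P^h_\Omega(x_0)$. If they are bounded, then $y_n$ and $z_n$ have the same limit.*

*Proof.* Condition (8) follows from Lemma 2.3. For bounded parameters, Step 2 applies to the whole sequence. □

**Remark.** Corollary 3.2 contains Theorem 1.3. The estimate leading to (45) in [8] bounds a sum of norms by the norm of a sum, which is not justified for $N\ge2$. Inequality (9) avoids this step.

For $1<p\le2$, we say that $h$ has *property $(S_p)$* if for every $r>0$ there is $L$ such that

$$d_h(u,w)\le L\|u-w\|^p\qquad(\|u\|,\|w\|\le r).$$

This holds whenever $\nabla h$ is Hölder continuous of order $p-1$ on bounded sets.

**Theorem 3.3.** *Let $h$ be admissible and let $(\alpha_n)$ be an inertial sequence.*

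(a) *If $h$ has property $(S_p)$, $q=p/(p-1)$ and $\sum\sigma_n^q=\infty$, then $(\alpha_n)$ is safe.*

(b) *If $\dim X\ge2$ and $(\alpha_n)$ is safe, then $\sum\sigma_n^2=\infty$.*

(c) *If $\dim X=1$, then $(\alpha_n)$ is safe if and only if $\sum\sigma_n=\infty$.*

(d) *For every admissible $h$, some sequence tending to $+\infty$ is safe.*

*Proof.* For an $h$-chain write $D_n=\|\nabla h(u_n)-\nabla h(u_{n-1})\|$. Since $D_n\to0$, a chain violates (8) exactly when $\liminf D_n/\sigma_n>0$.

(a) Let $(u_n)$ be an $h$-chain. By (2) and $(S_p)$, there is $L>0$ such that, for $\|v\|\le1$,

$$0\le d_h(u_n+v,u_{n-1})\le L\|v\|^p+d_h(u_n,u_{n-1})+\langle\nabla h(u_n)-\nabla h(u_{n-1}),v\rangle.$$

Hence $d_h(u_n,u_{n-1})\ge sD_n-Ls^p$ for $0\le s\le1$. For large $n$ we may take $s=(D_n/2L)^{1/(p-1)}$. This gives $d_h(u_n,u_{n-1})\ge cD_n^q$ with a constant $c>0$. By Lemma 2.3, $\sum D_n^q<\infty$, so $\liminf D_n/\sigma_n=0$.

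(b) Suppose that $\sum\sigma_n^2<\infty$. Define

$$\vartheta_n=0\quad(n\text{ odd}),\qquad\vartheta_n=\max\{\sigma_n,\sigma_{n+1}\}\quad(n\text{ even}).\tag{14}$$

Then $|\vartheta_n-\vartheta_{n-1}|\ge\sigma_n$ for $n\ge2$, and $\sum\vartheta_n^2<\infty$.

Use the notation of Lemma 2.5. Fix a unit vector $e'\in Y$ and put $g_t(s)=k_t(se')$. Each $g_t$ is a Lipschitz convex function on $\mathbb R$, so it has a second-order expansion at almost every $s$. At such a point, $\sup_{r\neq0}\Delta^2g_t(s;r)/r^2<\infty$. Therefore the closed sets

$$E_M=\{(t,s)\in[1,2]\times[0,\tfrac12]:\Delta^2g_t(s;r)\le Mr^2\text{ for all }r\in\mathbb R\},\qquad M=1,2,\dots,$$

cover almost all of the rectangle. By Fubini's theorem, we can fix $M$ and $s$ such that the compact set $A=\{t:(t,s)\in E_M\}$ has positive measure.

Let $\theta_n=(s+\varepsilon\vartheta_n)e'$, where $0<\varepsilon\le1/2$. For $t\in A$, subtract from $g_t$ a supporting affine function at $s$. The difference $g$ satisfies $0\le g(s+r)\le Mr^2$ for all $r$. Hence

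$$\Delta^2k_t(\theta_m;\theta_n-\theta_m)\le M\varepsilon^2\big(\vartheta_n^2+(2\vartheta_m-\vartheta_n)^2\big)\le4M\varepsilon^2(\vartheta_n^2+\vartheta_m^2).$$

Put $\ell_n=4M\varepsilon^2(\vartheta_n^2+\vartheta_{n+1}^2)/\kappa$, and take $\varepsilon$ so small that $\sum\ell_n<|A|$. The levels $t_n\in A$ supplied by (Q) then satisfy (6). Lemma 2.5 gives a chain with $D_n\ge\kappa\varepsilon\sigma_n$ for $n\geq2$. So $(\alpha_n)$ is not safe.

(c) On $\mathbb R$, the derivative $h'$ is an increasing homeomorphism, and every $h$-chain is monotone. Thus $\sum D_n<\infty$, which proves sufficiency. If $\sum\sigma_n<\infty$, then $h'(u_0)=0$ and $h'(u_n)=\sigma_1+\dots+\sigma_n$ define a chain with $D_n=\sigma_n$.

(d) By Lemma 2.1, there is $\delta_j>0$ such that $d_h(u,w)\ge\delta_j$ whenever $\|u\|,\|w\|\le j$ and $\|\nabla h(u)-\nabla h(w)\|\ge j^{-2}$. Let $\alpha_n=j$ on the $j$-th of consecutive blocks of lengths $\lceil1/\delta_j\rceil$. For a chain violating (8), every sufficiently late block would contribute at least $1$ to $\sum d_h(u_n,u_{n-1})$. This contradicts Lemma 2.3. □

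We next fix the space and let $h$ vary.

**Theorem 3.4.** *Let $X$ be reflexive with $\dim X\ge2$. Let $1<p\le2$ and $q=p/(p-1)$. The following are equivalent.*

(i) *There is an admissible $h$ on $X$ for which every inertial sequence with $\sum\sigma_n^q=\infty$ is safe.*

(ii) *$X$ has an equivalent $p$-uniformly smooth norm.*

*Proof.* **Step 1.** *(ii) implies (i).*

We adapt the norm-averaging device of [10]. Let $|\cdot|$ be an equivalent $p$-uniformly smooth norm, and let $g$ be as in Lemma 2.2(c). Define convex functions

$$g_k(u)=\min_{w\in X}\{g(w)+k|u-w|^p\},\qquad h=\sum_{k\ge1}2^{-k}g_k.$$

For some $c>0$ we have $c\|u\|^p\le g_k(u)\le g(u)$ for all $k$ and $u$. So $h$ is strongly coercive and bounded on bounded sets.

Using the minimizer for $u$ also at $u\pm v$, we get $\Delta^2g_k(u;v)\le Ck|v|^p$ from Lemma 2.2(a). Thus, for every subgradient $\xi$ of $h$ at $u$,

$$0\le h(u+v)-h(u)-\langle\xi,v\rangle\le\Delta^2h(u;v)\le2C|v|^p.$$

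Hence $h$ is uniformly Fréchet differentiable and has property $(S_p)$.

The minimizer $w$ satisfies $k|u-w|^p\le g(u)$, so $g_k\to g$ uniformly on bounded sets. Moreover, for every $k$,

$$d_h(u+v,u-v)\ge\Delta^2h(u;v)\ge2^{-k}\Delta^2g_k(u;v).$$

Given $r,t>0$, Lemma 2.2(c) shows that for a sufficiently large $k$ the right side is bounded away from zero on $\{\|u\pm v\|\le r,\ \|v\|\ge t\}$. So $h$ is totally convex on bounded sets. In particular it is strictly convex, which makes the finite function $h^*$ Gâteaux differentiable. Thus $h$ is admissible, and Theorem 3.3(a) gives (i).

**Step 2.** *Suppose that (ii) fails. Then for every Lipschitz convex $\Phi:Y\to\mathbb R$ and all $r,\delta>0$ there are $\eta,v\in Y$ with*

$$\|\eta\pm v\|\le r,\qquad\Delta^2\Phi(\eta;v)<\delta\|v\|^q.\tag{15}$$

Assume that no such pair exists. We construct a norm from a sublevel set, in the manner of [4]. On $X^*=\mathbb Re\oplus Y$ put $\Psi_0(se+\eta)=s^2+\Phi(\eta)$, and let $r'=\min\{r,1\}/2$. The projection onto $Y$ has norm at most $2$, and $q\ge2$. So there is $c>0$ such that

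$$\Delta^2\Psi_0(\xi;v)\ge c\|v\|^q\qquad(\xi,v\in X^*,\ \|\xi\pm v\|\le r').$$

The function $\Psi(\xi)=\Psi_0(\xi)+\Psi_0(-\xi)-2\Psi_0(0)$ is even and convex, and it vanishes at $0$. Within the ball of radius $r'$ it satisfies $\Psi(\xi)\ge c\|\xi\|^q$ and $\Delta^2\Psi(\xi;v)\ge2c\|v\|^q$. Hence

$$U=\{\xi:\Psi(\xi)\le c(r')^q/2\}$$

lies in that ball and is the unit ball of an equivalent norm $|\cdot|_U$ on $X^*$.

Let $L\ge c$ be a Lipschitz constant of $\Psi$ on the unit ball of $X^*$. If $\xi\pm v\in U$, then $\Psi(\xi)\le c(r')^q/2-c\|v\|^q$. With $\tau=c\|v\|^q/L\le1$, it follows that $(1+\tau)\xi\in U$. Therefore

$$|\xi|_U\le\frac1{1+\tau}\le1-\frac{c}{2L}\|v\|^q.$$

So $|\cdot|_U$ has modulus of convexity of power type $q$. By reflexivity it is a dual norm. Lemma 2.2(b) now yields (ii), a contradiction.

**Step 3.** *If (ii) fails, so does (i).*

Let $h$ be any admissible function, and take $\Phi_j,\varepsilon_j$ from Lemma 2.6. By (15), there are $\eta_j$ and $v_j\ne0$ in $Y$ with

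$$\|\eta_j\pm2v_j\|\le\varepsilon_j,\qquad\Delta^2\Phi_j(\eta_j;2v_j)\le R\varepsilon_j\|v_j\|^q.$$

As $\|v_j\|\le1$, the integers $N_j=\lceil\|v_j\|^{-q}\rceil$ are at most $2\|v_j\|^{-q}$, and (7) holds.

Put $\alpha_n=1/\|v_j\|$ on block $j$. Each block contributes at least $2^{-q}$ to $\sum\sigma_n^q$, so this series diverges. But the chain of Lemma 2.6 satisfies

$$\alpha_n\|\nabla h(u_n)-\nabla h(u_{n-1})\|\ge\kappa/2\qquad(n\ge2).$$

By Theorem 3.1, $(\alpha_n)$ is not safe. □

Taking $p=2$ and using Theorem 3.3(a) and (b), we obtain the following.

**Corollary 3.5.** *Let $X$ be reflexive with $\dim X\ge2$. There is an admissible $h$ whose safe sequences are exactly the inertial sequences with $\sum\sigma_n^2=\infty$ if and only if $X$ has an equivalent $2$-uniformly smooth norm. Every admissible $h$ whose gradient is Lipschitz on bounded sets has this property.*

For the usual Bregman distances on Lebesgue spaces, (8) can be evaluated completely.

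**Corollary 3.6.** *Let $X=L^p(\mu)$ with $1<p<\infty$ and $\dim X\ge2$, and let $q=p/(p-1)$. Let $h=\|\cdot\|^p/p$ or $h=\|\cdot\|^2/2$. An inertial sequence is safe if and only if*

$$\sum_{n=1}^\infty(1+|\alpha_n|)^{-\max\{2,q\}}=\infty.$$

*Proof.* Both functions are admissible, and their gradients are Hölder continuous of order $\min\{1,p-1\}$ on bounded sets (see [18, 19]). Theorem 3.3 gives sufficiency, and it gives necessity for $p\ge2$.

Let $p<2$ and $\sum\sigma_n^q<\infty$. Take nonnegative unit vectors $f_1,f_2\in X$ with disjoint supports, and let $\vartheta_n$ be as in (14). Define

$$u_0=0,\qquad u_n=r_n(f_1+\vartheta_n^{q-1}f_2),\qquad r_1=1,\qquad r_{n+1}=r_n(1+\vartheta_n^q).$$

The sequence $(u_n)$ is bounded. For either choice of $h$,

$$\nabla h(u_n)=\mu_n(f_1^{p-1}+\vartheta_nf_2^{p-1})\quad\text{with }\mu_n\ge1.$$

For $m>n$ we get $\langle\nabla h(u_n),u_m-u_n\rangle\ge\mu_n(r_m-r_{n+1})\ge0$. So $(u_n)$ is an $h$-chain. One of $\vartheta_n,\vartheta_{n-1}$ is zero, and hence $\|\nabla h(u_n)-\nabla h(u_{n-1})\|\ge\sigma_n$ for $n\geq2$. Thus (8) fails. □

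## 4. Examples

The first example shows that the condition $\liminf|\alpha_n|<\infty$ of Corollary 3.2 cannot be weakened if one knows only that $h$ is admissible.

**Example 4.1.** *Every inertial sequence with $|\alpha_n|\to\infty$ is unsafe for some admissible $h$ on $\mathbb R^2$.*

For $k\geq0$, let $M_k$ be the finite number of indices $n$ with $\sigma_n>2^{-k-1}$. Choose an odd increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi(2^{-k})=2^{-k}/(1+M_k)$. Then

$$\sum_n\psi(\sigma_n)\le\sum_kM_k\psi(2^{-k})\le2.$$

The function

$$h(s,t)=\frac{s^2}2+\int_0^t\psi^{-1}(\tau)\,d\tau$$

is continuously differentiable, strictly convex and strongly coercive. By compactness it is admissible.

With $\vartheta_n$ as in (14), put

$$u_0=0,\qquad u_n=(r_n,\psi(\vartheta_n)),\qquad r_1=1,\qquad r_{n+1}=r_n+\psi(\vartheta_n).$$

This sequence is bounded, and $\nabla h(u_n)=(r_n,\vartheta_n)$. For $m>n$,

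$$\langle\nabla h(u_n),u_m-u_n\rangle\ge(r_n-\vartheta_n)\psi(\vartheta_n)\ge0.$$

So $(u_n)$ is an $h$-chain whose gradient increments have norm at least $\sigma_n$. Condition (8) fails.

The second example shows that no change of Bregman distance improves the power growth permitted by Corollary 3.6 in an infinite-dimensional $L^p$ space. For $p\ge2$ this already follows from Theorem 3.3(b).

**Example 4.2.** *Let $X=L^p(\mu)$ be infinite-dimensional, $1<p<2$, and let $\beta>1/q=1-1/p$. Then $\alpha_n=n^\beta$ is unsafe for every admissible $h$ on $X$.*

The hyperplane $Y\subset L^q(\mu)$ contains disjointly supported unit vectors $e_1,e_2,\dots$. To obtain them, group a disjointly supported sequence into pairs and take from each pair a normalized combination that annihilates $a$.

Fix an integer $m$ with $m(\beta-1/q)\ge1$. With $\Phi_j,\varepsilon_j$ from Lemma 2.6, put $N_j=2^{jm}$ and $c_j=\varepsilon_jN_j^{-1/q}$. Let $W_k=c_j\sum_{i\le k}\pm e_i$, with independent symmetric random signs. Then $\|W_k\|\le\varepsilon_j$ for $k\le N_j$, and

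$$\frac12\sum_{k=1}^{N_j}\mathbb E\,\Delta^2\Phi_j(W_{k-1};c_je_k)=\mathbb E\,\Phi_j(W_{N_j})-\Phi_j(0)\le R\varepsilon_j.$$

So (7) holds with $\eta_j=W_{k-1}$ and $v_j=c_je_k/2$, for some $k$ and some choice of signs. For $n$ in block $j$ we have $n\ge2^{(j-1)m}$. Since $\varepsilon_j=2^{1-j}\varepsilon_1$,

$$n^\beta\|v_j\|\ge\varepsilon_1\,2^{-m\beta}\,2^{j(m\beta-m/q-1)}\ge\varepsilon_1\,2^{-m\beta}.$$

The chain of Lemma 2.6 therefore violates (8).

Table 1. Exact conditions for an inertial sequence to be safe.

| Setting | Condition | $\alpha_n=n^\beta$ |
|---|---|---|
| $\dim X=1$, any admissible $h$ | $\sum\sigma_n=\infty$ | $\beta\le1$ |
| $\dim X\ge2$, admissible $h$ with $(S_2)$ | $\sum\sigma_n^2=\infty$ | $\beta\le1/2$ |
| Corollary 3.6 with $p\ge2$ | $\sum\sigma_n^2=\infty$ | $\beta\le1/2$ |
| Corollary 3.6 with $1<p<2$ | $\sum\sigma_n^{p/(p-1)}=\infty$ | $\beta\le1-1/p$ |
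| All admissible pairs $(X,h)$ at once | $\limsup\sigma_n>0$ | $\beta\le0$ |

**Discussion:**

(a). Theorem 3.1 keeps the algorithm of [8] and its assumptions on $X$ and $h$. It allows countably many mappings and replaces $\alpha_n\in(0,1)$ by an exact condition. For unbounded parameters we assert convergence of $(x_n)$ only. The restriction $\alpha_n\ne-1$ is used only to keep the first evaluation points distinct in the counterexample.

(b). The mapping constructed in Theorem 3.1 is continuous and Bregman relatively nonexpansive. Thus (8) remains the exact condition within that smaller class. We do not claim necessity for narrower classes, such as nonexpansive mappings.

(c). By Pisier's theorem [14], condition (ii) of Theorem 3.4 says that $X$ has martingale type $p$. The inertia that (3) can tolerate under a suitable choice of $h$ therefore determines this isomorphic invariant of the space.

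(d). These results decide whether the method converges to the correct point. They make no claim that large inertial parameters make it faster.
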